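# The Minimax Rate of Personalized Ranking from Separable Positive-Unlabeled Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

The debiased pairwise loss (DPL) uses several positive and unlabeled items of a user to imitate training with true negatives. We determine how closely any method can do so on separable data, where some model in a class of at most $e^d$ models ranks perfectly for every user. Each of $n$ users supplies $M$ positive and $N$ unlabeled items, and the class prior $\tau\le1/2$ is common and known. If $n$ is large enough and $d$ is at least logarithmic in $M+N$, the minimax AUC risk has order

$$\sqrt{\frac dn\cdot\frac{\tau/N+\tau^2/M}{M+\sqrt{\tau N}}}.$$

If priors are unknown and vary between users, the denominator becomes $M$. True labels give risk $O(d/n)$, so no correction recovers the supervised rate. Two explicit rank losses attain the optimum, while DPL misses it by a factor at least of order $(M+\sqrt{\tau N})^{1/2}$.

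## I. Introduction

Recommenders are commonly trained by comparing an item that a user chose with one that the user did not [2]. With implicit feedback, the second item is only unlabeled and may be a false negative.

Liu, Luo and Wang [1] correct these comparisons with additional positives of the same user. Their estimate of the AUC is unbiased, and they give an error bound of order $N^{-1/2}+\tau M^{-1/2}$ between their loss and a supervised loss. This leaves open how good the learned ranking can be, and whether the additional positives have a better use.

Earlier theory suggests that separable data should be easy. For a single population, realizable positive-unlabeled (PU) classification has the fast supervised rate, up to logarithms [3], [4]. AUC optimization is also consistent without knowledge of the class prior [5], [6]. In personalized ranking, however, each user has a separate boundary between liked and disliked items, and only a few samples locate it.

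In this paper we show that these boundaries destroy the fast rate, and that a common known prior can improve the optimal rate. The table gives the risk in units of $\sqrt{d/n}$, up to absolute constants, for large $n$ under the assumptions of Corollary 1 and Theorem 4.

| | $\tau N\le M$ | $M\le\tau N\le M^2$ | $\tau N\ge M^2$ |
|---|---|---|---|
| DPL, worst case at least | $\sqrt{\tau/N}$ | $\tau/\sqrt M$ | $\tau/\sqrt M$ |
| Optimum, unknown user priors | $\sqrt{\tau/(MN)}$ | $\tau/M$ | $\tau/M$ |
| Optimum, common known prior | $\sqrt{\tau/(MN)}$ | $\tau/M$ | $\tau^{3/4}M^{-1/2}N^{-1/4}$ |

Thus unlabeled items stop helping at $N\approx M/\tau$. With a common known prior, they start helping again at $N\approx M^2/\tau$. For fixed $M,N$ and $\tau>0$, a small risk $\varepsilon$ requires order $d/\varepsilon^2$ users, against $O(d/\varepsilon)$ with true labels.

The results are statistical: we do not claim that our losses can be minimized efficiently. The gap to supervision appears when users outnumber the model complexity $d$, as can happen when parameters are shared between users.

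## II. Preliminaries

### A. Notation

There are $n$ users and a finite item set $\mathcal I$. User $u$ has a positive distribution $P_u$, a negative distribution $Q_u$, a prior $\tau_u$, and an unlabeled distribution $U_u=\tau_uP_u+(1-\tau_u)Q_u$. We observe independent draws
$$x_{u,1},\dots,x_{u,M}\sim P_u,\qquad z_{u,1},\dots,z_{u,N}\sim U_u.$$
This is one data entry of [1, Sec. III-C] per user, except that our $M$ includes the anchor. An unlabeled draw is a *false negative* if it came from $P_u$.

Let $H(t)=\mathbf 1\{t>0\}+\frac12\mathbf 1\{t=0\}$. The AUC risk of a score function $g$ is
$$R(g)=\frac1n\sum_uR_u(g),\qquad R_u(g)=\mathbb E_{x\sim P_u,\,y\sim Q_u}H\big(g(u,y)-g(u,x)\big).$$
The learner knows a class $\mathcal G$ with $|\mathcal G|\le e^d$, where $d$ is a positive integer. An instance is *separable* if $R(g^*)=0$ for some $g^*\in\mathcal G$. Only distinct rankings need to be counted, so real-parameter models are included.

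Fix $0<\tau\le1/2$. We consider two settings.

- **Known prior:** every $\tau_u$ equals $\tau$. Put $\kappa=M+\sqrt{\tau N}$.
- **Unknown priors:** the $\tau_u\le\tau$ are arbitrary. Put $\kappa=M$.

In either setting, define
$$s=\frac\tau N+\frac{\tau^2}M,\qquad \Delta=\sqrt{\frac{ds}{n\kappa}},\qquad b=\frac dn\Big(\frac1M+\frac1N\Big).$$
The minimax risk is $\mathcal E=\sup_{\mathcal I,\mathcal G}\inf_{\hat g}\sup\mathbb ER(\hat g)$. The inner supremum is over separable instances of the setting. The learner may be randomized and may return a function outside $\mathcal G$.

### B. Debiased Pairwise Loss

For $M\ge2$, the corrected estimate of [1] at anchor $x_{u,i}$ is
$$\hat P_{u,i}=\frac1{1-\tau}\Big[\frac1N\sum_lh(x_{u,i},z_{u,l})-\frac\tau{M-1}\sum_{j\ne i}h(x_{u,i},x_{u,j})\Big].$$
We let every positive serve as an anchor. *DPL* minimizes $-\sum_{u,i}\ln\hat P_{u,i}$, where $h$ is the sigmoid of the score difference. The *unbiased AUC rule* maximizes $\sum_{u,i}\hat P_{u,i}$, with $H$ in place of the sigmoid.

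## III. Proposed Method

### A. Sampling Noise

Since $h(x,x')+h(x',x)=1$, the correction terms in $\sum_i\hat P_{u,i}$ sum to a constant. This sum therefore retains all the noise from comparisons between labeled positives and false negatives. We reduce that noise by looking only near the bottom of the positive class.

Give each draw an independent uniform mark, and use the marks to break ties in score. Write $\succ$ for the resulting order under $g$. Random tie-breaking does not change $R(g)$.

### B. Two Rank Losses

The *coverage loss* counts unlabeled items above the lowest labeled positive:
$$C(g)=\frac1{nN}\sum_{u,l}\mathbf 1\{z_{u,l}\succ x_{u,i}\text{ for some }i\}.$$
It does not use the prior.

When the prior is known and $\tau N\ge100M^2$, the unlabeled sample locates the boundary better than the lowest positive does. Let $k=\lceil\tau N\rceil+1$, and let $r_{u,i}$ count the user's unlabeled items above $x_{u,i}$. Also form $M$ disjoint blocks of $N'=\lfloor N/M\rfloor$ unlabeled draws. Let $\hat w_{u,i}$ be the fraction of block $i$ above $x_{u,i}$. The *cutoff loss* is $A+B$, where
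$$A(g)=\frac\tau{nM}\sum_{u,i}\mathbf 1\{r_{u,i}\ge k\},\qquad B(g)=\frac1{nM}\sum_{u,i}(\hat w_{u,i}-\tau)_+.$$
The term $A$ detects negatives placed too high, and $B$ detects positives placed too low.

**Complexity:** Given the scores, the coverage loss takes $O(M+N)$ operations per user. The cutoff loss can be evaluated by sorting each entry.

## IV. Theoretical Analysis

We repeatedly use the following consequence of Jensen's inequality. If $\lambda>0$ and $\ln\mathbb Ee^{\lambda X_g}\le\psi$ for all $g\in\mathcal G$, then
$$\mathbb E\max_gX_g\le(d+\psi)/\lambda.\tag{1}$$

### A. Upper Bounds

**Theorem 1.** *On every separable instance with all $\tau_u\le\tau$, a minimizer $\hat g$ of the coverage loss over $\mathcal G$ satisfies*
$$\mathbb ER(\hat g)\le16\sqrt{\frac{ds}{nM}}+12b.$$

*Proof.* Write $C(g)=\hat\tau-F(g)+T(g)$. These terms are the fractions of all unlabeled draws that are, respectively, false negatives, false negatives below all the user's labeled positives, and true negatives above at least one of those positives. Since $T(g^*)=0$ almost surely,
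$$T(\hat g)\le F(\hat g)-F(g^*).\tag{2}$$

Write $F=\frac1n\sum_uF_u$. Given the labeled positives, $NF_u(g)$ has law $\mathrm{Bin}(N,\tau_uV)$, where $V$ is the $P_u$-mass below all of them. For every $g$, the variable $V$ is distributed as the minimum of $M$ uniforms. Hence $\mathbb EF_u(g)=\tau_u/(M+1)$ does not depend on $g$.

Let $m=\min(M,N)$ and $0<\lambda\le m/2$. Put
$$t=\tau_uN(e^{\lambda/N}-1)\le\tau_u\lambda+\tau\lambda^2/N\le2\tau\lambda\le M/2.$$
Since $\mathbb EV^j=j!M!/(M+j)!\le j!/(M+1)^j$,
$$\mathbb Ee^{\lambda F_u}\le\mathbb Ee^{tV}\le\Big(1-\frac t{M+1}\Big)^{-1}.$$
Using $-\ln(1-y)\le y+y^2$ on $[0,1/2]$, we obtain $\ln\mathbb Ee^{\lambda(F_u-\mathbb EF_u)}\le4\lambda^2s/M$. Users are independent, so (1) and (2) give
$$\mathbb ET(\hat g)\le\frac d{n\lambda}+\frac{4\lambda s}M\le2b+4\sqrt{\frac{ds}{nM}}\tag{3}$$
for $\lambda=\min\{m/2,\sqrt{dM/(4ns)}\}$.

Next, $T(g)$ is at least
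$$T_0(g)=\frac1{nMN}\sum_{u,i,l}\mathbf 1\{z_{u,l}\text{ is a true negative and }z_{u,l}\succ x_{u,i}\},$$
whose mean is at least $R(g)/2$. Following Hoeffding [7], average over all matchings of $m$ positives with $m$ unlabeled draws in each entry. This writes $nmT_0$ as an average of sums of $nm$ independent indicators. By convexity and $1-e^{-1}\ge1/2$, we have $\mathbb Ee^{-nmT_0(g)}\le e^{-nmR(g)/4}$. Thus (1) gives
$$\mathbb E\max_g\big[R(g)/4-T_0(g)\big]\le d/(nm)\le b.\tag{4}$$
Adding (3) and (4) proves the theorem. ∎

A learner that is told the hidden labels can choose $g$ with $T_0(g)=0$. By (4), **the supervised risk is at most $4b$.**

**Theorem 2.** *Suppose the instance is separable and the prior is common and known. Minimize over $\mathcal G$ the cutoff loss if $\tau N\ge100M^2$, and the coverage loss otherwise. Then $\mathbb ER(\hat g)\le70(\Delta+b)$, with $\kappa=M+\sqrt{\tau N}$.*

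*Proof.* If $\tau N<100M^2$, then $\kappa\le11M$ and Theorem 1 suffices. Otherwise put $\omega=(\tau N)^{-1/2}$, so that $M\omega\le1/10$. Let $0<\lambda\le1/2$.

The Berry–Esseen theorem with constant $0.8$ [8] puts the distribution function of a binomial $X$ within $0.8/\sqrt{\operatorname{Var}X}$ of its normal approximation. Consequently,
$$\operatorname{Var}X\ge49\quad\Longrightarrow\quad\Pr(X\ge\mathbb EX+2)\ge1/4.\tag{5}$$

*Step 1: the risk as an area.* Fix $u$ and $g$, and let $w(x)=U_u\{z:z\succ x\}$. Under $U_u$, this quantity is uniform on $[0,1]$. Since $\tau P_u\le U_u$, it has density at most $1/\tau$ under $P_u$. Define
$$f(v)=P_u\{w(x)>v\},\qquad f_0(v)=(1-v/\tau)_+,\qquad\delta=f-f_0.$$
Then $f$ is $1/\tau$-Lipschitz, $\delta\ge0$, and $\delta$ is nondecreasing on $[0,\tau]$. Also $\int_0^1f=\tau/2+(1-\tau)R_u(g)$, so
$$\int_0^1\delta=(1-\tau)R_u(g).\tag{6}$$
In particular, $\delta=0$ for $g^*$.

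Write $A=\frac1n\sum A_u$ and $B=\frac1n\sum B_u$. Let $A^*=\mathbb EA_u(g^*)$ and $B^*=\mathbb EB_u(g^*)$. These do not depend on $u$.

*Step 2: the term $A$.* Let $W$ be the $k$-th smallest value of $w(z_{u,l})$. It has law $\mathrm{Beta}(k,N+1-k)$, and given $W$, the count $MA_u/\tau$ is $\mathrm{Bin}(M,f(W))$. Hence
$$\mathbb Ee^{-\lambda MA_u}\le\mathbb Ee^{-tf(W)},\qquad t=M(1-e^{-\lambda\tau}).$$

We need three facts about $W$. First, $\mathbb EW\ge\tau$ and $\operatorname{Var}W\le2\tau/N$. Therefore $\mathbb Ef_0(W)\le\sqrt{\operatorname{Var}W}/(2\tau)\le\omega$.

Second, the density of $W$ is nondecreasing on $[0,\tau]$, because its mode is $(k-1)/(N-1)\ge\tau$. By (5), $\Pr(W\le\tau)=\Pr(\mathrm{Bin}(N,\tau)\ge k)\ge1/4$. Chebyshev's inequality for two nondecreasing functions then gives $\tau\mathbb E\delta(W)\ge\frac14\int_0^\tau\delta$.

Third, write $W=\Gamma_k/\Gamma_{N+1}$, where the $\Gamma_j$ are partial sums of independent standard exponentials. The ratio is independent of $\Gamma_{N+1}$, so $W=\mathbb E[\Gamma_k\mid W]/(N+1)$. Jensen's inequality gives $\mathbb Ee^{\beta W}\le(1-\beta/(N+1))^{-k}$ for $|\beta|<N+1$. Let $W'$ be an independent copy. Since $t/\tau\le N/2$ and $k\le2\tau N$, symmetrization and the Lipschitz property give
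$$\mathbb Ee^{-t(f(W)-\mathbb Ef(W))}\le\mathbb E\cosh\frac{t(W-W')}\tau\le\Big(1-\frac{t^2}{\tau^2N^2}\Big)^{-k}\le e^{4t^2\omega^2}.$$

Combining these facts with $\lambda\tau M(1-\lambda\tau/2)\le t\le\lambda\tau M$ and $M\omega\le1/10$ yields
$$\ln\mathbb Ee^{-\lambda MA_u}\le-\lambda M\Big(A^*+\frac18\int_0^\tau\delta\Big)+\lambda^2M\tau^2\omega.\tag{7}$$

*Step 3: the term $B$.* The variable $MB_u$ is a sum of $M$ independent copies of $Y=(\hat w-\tau)_+$. Let $Y_0\le Y$ be the same quantity when only false negatives are counted in $\hat w$. Given the labeled positive, this reduced fraction has mean at most $\tau$ and variance at most $\tau/N'$. So
$$\mathbb EY_0^2\le\tau/N'\le2\tau M/N\le\tau^2\omega.$$

Let $\phi(v)=\mathbb E(\mathrm{Bin}(N',v)/N'-\tau)_+$. Then $\mathbb EY=\int\phi'f$ and $\mathbb EY_0=\int\phi'f_0=B^*$. Differentiation gives $\phi'(v)\ge\Pr(\mathrm{Bin}(N'-1,v)\ge\tau N')$. This probability increases with $v$, and at $v=\tau$ it is at least $1/4$ by (5), since $\tau(N'-1)\ge99$. Hence $\mathbb E(Y-Y_0)\ge\frac14\int_\tau^1\delta$.

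Now use $\ln\mathbb Ee^{-\lambda Y}\le-\lambda\mathbb EY+\lambda^2\mathbb EY^2/2$ and $Y^2\le2Y_0^2+2(Y-Y_0)$. We obtain
$$\ln\mathbb Ee^{-\lambda MB_u}\le-\lambda M\Big(B^*+\frac18\int_\tau^1\delta\Big)+\lambda^2M\tau^2\omega.\tag{8}$$

*Step 4: selection.* Sum each of (7) and (8) over users, apply (1) to each, and add the results. By (6),
$$\mathbb E\Big[A^*+B^*+\frac{R(\hat g)}{16}-A(\hat g)-B(\hat g)\Big]\le\frac{2d}{\lambda nM}+2\lambda\tau^2\omega.$$
Since $\hat g$ minimizes the loss, $\mathbb E[A(\hat g)+B(\hat g)]\le A^*+B^*$. The choice $\lambda=\min\{1/2,\sqrt{d/(nM\tau^2\omega)}\}$ gives
$$\mathbb ER(\hat g)\le64b+64\tau\sqrt{d\omega/(nM)}.$$
The last term is at most $68\Delta$, because $s\ge\tau^2/M$ and $\kappa\le1.1/\omega$. ∎

### B. Lower Bound

Our example hides one borderline item among $K$ candidates, in each of $d$ groups of users. Allowing every choice would require $K^d$ models. The following lemma shows that far fewer suffice.

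**Lemma 1.** *Let $\eta=1/64$. There is a list $\Theta$ of $L=\lceil2^{25}dKe^{d/16}\rceil$ elements of $[K]^d$ with the following property. Let $\theta$ be uniform on $\Theta$, and let $Z$ have law $\mathbb P_\theta$ given $\theta$. Suppose that $\mathrm{KL}(\mathbb P_\theta\|\mathbb P^0)\le\eta^2d$ for all $\theta$ and some fixed $\mathbb P^0$. Then every array $\rho=\rho(Z)\in[0,1]^{d\times K}$, with row means $\bar\rho_j$, satisfies*
$$\mathbb E\frac1d\sum_j\rho(j,\theta_j)\ge\mathbb E\frac1d\sum_j\bar\rho_j-\eta.$$

*Proof.* Put $D(\rho,\theta)=\sum_j(\bar\rho_j-\rho(j,\theta_j))$. Draw the list independently and uniformly, and set $\Lambda(\rho)=\frac1L\sum_{\theta\in\Theta}e^{2\eta D(\rho,\theta)}$.

For fixed $\rho$, each summand lies in $[0,e^{2\eta d}]$ and has mean at most $e^{\eta^2d/2}$, by Hoeffding's lemma. Since $e^{\eta^2d}\ge e^{\eta^2d/2}+\eta^2/2$, Hoeffding's inequality gives
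$$\Pr\big(\Lambda(\rho)>e^{\eta^2d}\big)\le\exp(-L\eta^4e^{-4\eta d}/2)\le e^{-dK}.$$
Some list therefore has $\Lambda\le e^{\eta^2d}$ at all $2^{dK}$ vertices of the cube. As $\Lambda$ is convex, the bound holds on the whole cube.

Fix this list. Apply the Donsker–Varadhan inequality $\mathbb E_PX\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^X$, with $P$ the law of $(\theta,Z)$ and $Q=\mathrm{Unif}(\Theta)\otimes\mathbb P^0$. It gives $2\eta\,\mathbb ED\le2\eta^2d$, as required. ∎

**Theorem 3.** *In either setting, suppose $d\ge30+2\ln\kappa$ and $n\ge d\kappa/M$. Then $\mathcal E\ge\Delta/(2\cdot10^5)$.*

*Proof.* *Step 1: the instances.* Let $K=\lceil2\kappa\rceil+1$, so that $2M+1\le K\le4\kappa$. The items are $1,\dots,K$ and $\bot$. Set
$$\mu=\begin{cases}\tau/(K-1)&\text{known prior},\\ \tau/K&\text{unknown priors},\end{cases}\qquad\xi=\frac1K\sqrt{\frac{\tau M}N},\qquad\gamma=K\mu-\tau.$$
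Both $\gamma$ and $\xi$ lie in $[0,1/4]$. Define the following user types.

- **Type $0$.** The positive distribution $P^0$ is uniform on $[K]$, the only negative is $\bot$, and the prior is $\tau$. Call the unlabeled distribution $U^0$.
- **Type $c\in[K]$.** The positive distribution $P^c$ is uniform on $[K]\setminus\{c\}$, and the negatives are $c$ and $\bot$. The distribution $U^c$ gives mass $\mu$ to each positive, $\mu+\xi$ to $c$, and the rest to $\bot$. The prior is $(K-1)\mu$, which the setting allows.

Let $\mathbb A_c=(P^c)^M\otimes(U^c)^N$ be the law of an entry of type $c\in\{0,\dots,K\}$.

Form $d$ groups of $\lfloor n/d\rfloor$ users. Together they contain at least half the users. The remaining users have type $0$, and all models rank their items perfectly. For $\theta\in\Theta$ and a user in group $j$, let $g_\theta$ give score $0$ to $\bot$, score $1$ to $\theta_j$, and score $2$ to every other item. This class satisfies
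$$\ln|\mathcal G|\le28\ln2+\ln d+\ln\kappa+d/16\le d.$$

Draw $\theta$ uniformly from $\Theta$. Independently, give each user in group $j$ type $\theta_j$ with probability
$$p=\frac\eta{12}\sqrt{\frac{dK}{nM}}\le\frac12,$$
and type $0$ otherwise. Every resulting instance has $R(g_\theta)=0$. It suffices to bound the average risk of a deterministic learner.

*Step 2: the data reveal little about $\theta$.* For $c,c'\in[K]$, let $J_{cc'}=\sum\mathbb A_c\mathbb A_{c'}/\mathbb A_0$, summing over the support of $\mathbb A_0$. For $c\ne c'$, direct calculation gives
$$\sum\frac{P^cP^{c'}}{P^0}=\frac{K(K-2)}{(K-1)^2},\qquad\sum\frac{(P^c)^2}{P^0}=\frac K{K-1},$$
$$\sum\frac{U^cU^{c'}}{U^0}=1+\zeta,\qquad\sum\frac{(U^c)^2}{U^0}=1+\zeta+\frac M{KN},$$
where
$$0\le\zeta=\frac{\gamma^2+2\gamma\xi}\tau+\frac{(\gamma+\xi)^2}{1-\tau}\le\frac{4(\gamma^2+\xi^2)}\tau.$$

With unknown priors, $\gamma=0$ and $N\zeta\le4M/K^2\le1$. With a known prior, $\gamma=\tau/(K-1)$ and $N\zeta\le(\tau N+M)/\kappa^2\le1$. This is the step that requires the extra term $\sqrt{\tau N}$ in $\kappa$. In both cases,
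$$J_{cc'}\le e,\qquad\frac{J_{cc}}{J_{cc'}}\le\exp\Big(\frac M{K-2}+\frac MK\Big)\le e^{4M/K}\le1+\frac{12.8M}K.$$

When $\theta_j=c$, an entry in group $j$ has law $\mathbb B_c=(1-p)\mathbb A_0+p\mathbb A_c$. Since $\mathrm{KL}\le\chi^2$ and $\mathbb B_{c'}\ge\mathbb A_0/2$,
$$\mathrm{KL}(\mathbb B_c\|\mathbb B_{c'})\le2p^2\sum\frac{(\mathbb A_c-\mathbb A_{c'})^2}{\mathbb A_0}=4p^2(J_{cc}-J_{cc'})\le\frac{144p^2M}K.$$
Summing over users gives at most $\eta^2d$. Thus Lemma 1 applies to the full sample $Z$, with $\mathbb P^0=\mathbb P_{(1,\dots,1)}$.

*Step 3: a user's own entry does not resolve the ambiguity.* For $c\ne c'$, the Hellinger affinity satisfies
$$\sum\sqrt{\mathbb A_c\mathbb A_{c'}}=\Big(\frac{K-2}{K-1}\Big)^M\big(1-(\sqrt{\mu+\xi}-\sqrt\mu)^2\big)^N\ge1-\frac M{K-1}-\frac M{4K}\ge\frac38.$$
By Cauchy–Schwarz, $\sum\min(\mathbb A_c,\mathbb A_{c'})\ge\frac12(3/8)^2\ge1/16$.

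Fix a user $u$. Let $\hat g_Y$ be the learner's output when that user's entry in $Z$ is replaced by $Y$. Define
$$\rho_u(c)=\frac1{K-1}\sum_{c'\ne c}\mathbb E_{Y\sim\mathbb A_c}H\big(\hat g_Y(u,c)-\hat g_Y(u,c')\big).$$
This is a function of the other users' entries alone. Since $H(t)+H(-t)=1$, the expectations indexed by $(c,c')$ and $(c',c)$ sum to at least $1/16$. So the mean of $\rho_u(c)$ over $c$ is at least $1/32$.

Let $\rho(j,c)$ be the average of $\rho_u(c)$ over group $j$. Lemma 1 gives $\mathbb E\frac1d\sum_j\rho(j,\theta_j)\ge1/64$.

*Step 4: the risk.* A user $u$ in group $j$ has type $\theta_j$ with probability $p$. Item $\theta_j$ then has $Q_u$-mass at least $\mu+\xi\ge\sqrt{Ms}/K$. Users are independent given $\theta$, so
$$\mathbb ER_u(\hat g)\ge p\,\frac{\sqrt{Ms}}K\,\mathbb E\rho_u(\theta_j).$$
Averaging over users and using $K\le4\kappa$, we conclude that
$$\mathbb ER(\hat g)\ge\frac{p\sqrt{Ms}}{128K}=\frac1{98304}\sqrt{\frac{ds}{nK}}\ge\frac\Delta{2\cdot10^5}.\qquad∎$$

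**Corollary 1.** *In either setting, suppose $d\ge30+2\ln\kappa$ and $n\ge d\kappa(1/M+1/N)^2/s$. Then*
$$\Delta/(2\cdot10^5)\le\mathcal E\le140\,\Delta.$$

*Proof.* The condition on $n$ says that $\Delta\ge b$. It implies $n\ge d\kappa/M$, because $s\le1/M+1/N$. Apply Theorems 1–3. ∎

For smaller $n$, Theorems 1 and 2 give risk $O(b)$, the same order as the supervised guarantee above.

### C. Comparison with DPL

**Theorem 4.** *Let $M\ge2$ and $n\ge8d/s$. There are a class of $2^d$ models and a separable instance with common known prior $\tau$ on which both DPL and the unbiased AUC rule have $\mathbb ER(\hat g)\ge10^{-4}\sqrt{ds/n}$.*

*Proof.* Put $n'=\lfloor n/d\rfloor$ and $\epsilon=\sqrt{s/n'}/192$. The items are $0,1,\circ,\bot$. Every user's positives are uniform on $\{0,1\}$. The items $\circ$ and $\bot$ are negative, with $U_u(\circ)=\epsilon$.

In each of $d$ groups of $n'$ users, a model chooses one of the score vectors
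$$g^+=\alpha(0,1,-1,-1),\qquad g^-=\alpha(1,0,2,-1),$$
where $\alpha>0$. The remaining users receive $g^+$. The vector $g^+$ has risk zero, and $g^-$ has risk at least $\epsilon$.

Let $\bar x_u$ be the mean of the user's labeled positives. Let $O_u$ be the fraction of the user's unlabeled draws equal to $\circ$. Put
$$S_u=a_u\Big(\bar x_u-\frac12\Big)-\frac1N\sum_{l:\,z_{u,l}\in\{0,1\}}\Big(z_{u,l}-\frac12\Big),$$
with $a_u$ specified for each rule below.

For the unbiased AUC rule, the correction is constant. Switching from $g^+$ to $g^-$ changes the user's loss by a fixed positive multiple of $S_u+O_u$, where $a_u$ is the user's fraction of false negatives.

For DPL, each $\hat P_{u,i}$ tends to $1/2$ as $\alpha\to0$. Taylor expansion shows that the switch changes the user's average loss by
$$\frac\alpha{1-\tau}\Big(S_u+\frac32O_u\Big)+O(\alpha^2),\qquad a_u=1.$$
The sample space is finite. We can therefore fix $\alpha$ so small that all logarithms are defined and each rule chooses $g^-$ in every group with $\sum_u(S_u+\frac32O_u)<0$.

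For either rule, $S_u$ is symmetric, $|S_u|\le1$, and $\operatorname{Var}S_u\ge s/4$. The group sum $S$ thus has variance $v\ge n's/4\ge1$ and fourth moment at most $3v^2+v\le4v^2$. The Paley–Zygmund inequality and symmetry give $\Pr(S<-\sqrt v/2)\ge9/128$. Markov's inequality gives
$$\Pr\Big(\frac32\sum_uO_u\ge\frac{\sqrt v}2\Big)\le\frac{3n'\epsilon}{\sqrt v}\le\frac4{128}.$$
Each group therefore chooses $g^-$ with probability at least $5/128$. The groups contain at least half the users, so $\mathbb ER(\hat g)\ge5\epsilon/256\ge10^{-4}\sqrt{ds/n}$. ∎

## V. Related Work

### A. Positive-Unlabeled Learning

DPL [1] adapts the correction of debiased contrastive learning [9] to pairwise recommendation. Unbiased PU estimation of the AUC was studied in [10], and [5], [6], [11] show that the population AUC maximizer does not depend on the prior. Recent extensions treat partial AUC and biased positives [12], [13]. These analyses of AUC concern a single population.

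The closest results are the realizable PU bounds of Liu et al. [3] and Mansouri and Ben-David [4]. Their learner covers all labeled positives and as few unlabeled points as possible. Our coverage rule applies this idea within each entry. Applying their bounds directly would require a fitted threshold for each user, and the resulting guarantee would not vanish as $n$ grows with $M,N$ fixed. The thresholds are incidental parameters in the sense of Neyman and Scott [14]. To our knowledge, the rates in Corollary 1 and the resulting gap to supervision are new.

### B. Rank Losses and Proof Techniques

Coverage is a standard criterion in multi-label ranking [15], and order statistics of a user's positives appear in the losses of [16]. The distribution-free count $F$ is a classical exceedance statistic [17]. Our lower bound uses standard mixture and two-point arguments [18]. Lemma 1 combines random coding with the information bound on selection bias of Russo and Zou [19].

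## VI. Conclusion

For separable data and sufficiently many users, we have determined the minimax AUC risk of learning from $M$ positive and $N$ unlabeled items per user, up to absolute constants. The best use of these items improves on the worst case of DPL by a factor at least of order $\sqrt\kappa$. No method improves the dependence $n^{-1/2}$, although true labels give $n^{-1}$. We leave open the case of a common but unknown prior, and whether efficiently trainable losses attain the same rates.
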